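\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\List}{\mathrm{List}}
\newcommand{\tO}{\tilde{O}}

\title{Privately Releasing a Similarity Function\\ Is Equivalent to Sketching It}
\author{Claude}
\date{Autonomous unpublished manuscript}

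\begin{document}
\maketitle

\begin{abstract}
A private similarity data structure for a function $f$ and a dataset $X$ lets anyone estimate $\frac{1}{|X|}\sum_{x\in X}f(x,y)$ for a query $y$. Such data structures have been built one kernel or distance at a time, each from a low-dimensional representation of that particular $f$. We determine which functions admit them under pure differential privacy. Let $f$ be any bounded symmetric function, and let $b$ be its sketch size, meaning the randomized one-way communication complexity of approximating $f(x,y)$. For constant error and privacy parameter $\eps$, we show that $\Omega(b/\eps)$ data points are necessary and $\tO(b^2/\eps)$ suffice. Neither bound depends on the dimension or the size of the domain, and both exponents are optimal.

For asymmetric functions, and for nonlinear similarities between distributions such as optimal transport, we show that the sample complexity is polynomially equivalent to the sketch size plus the non-private sample complexity. We also obtain relative error $\alpha$ and polylogarithmic additive error for sums of distances in every metric with small $(1+\alpha)$-approximate sketches. The main tool is a private sampler in which the length of the output adds to the sample size instead of multiplying it.
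\end{abstract}

\section{Introduction}

Private machine learning often needs to know how similar a public or synthetic example is to a sensitive dataset. Backurs, Lin, Mahabadi, Silwal and Tarnawski \cite{BLMST} treat this step as a data structure problem. A curator holds a dataset $X$, and a similarity function $f$ is public. The curator publishes one differentially private (DP) data structure, from which anyone can estimate $\sum_{x\in X}f(x,y)$ for any number of queries $y$.

The problem has been solved for a growing list of kernels and distances \cite{HRW,HR,CS,WNM,BLMST,GW}, often with error independent of the dimension. The solutions use hashing, random features, random projections or decompositions into coordinates, and \cite{BLMST} identify such low-dimensional structure as the source of their improvements. This leaves the general question unanswered. \emph{Which similarity functions can be released privately? Is a compact representation of $f$ necessary, and is every compact representation enough?}

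We answer these questions for pure DP. The right notion of a compact representation turns out to be the most permissive one: a short random message about $x$ from which someone who knows $y$ can estimate $f(x,y)$.

\subsection{Our Results}

\paragraph{Definitions.}
Data points lie in a set $\cX$ and queries in a set $\cY$. Both are finite, but none of our bounds depends on their sizes. A similarity function is any $f:\cX\times\cY\to[0,1]$. It is \emph{symmetric} if $\cX=\cY$ and $f(x,y)=f(y,x)$, as holds for kernels and distances. For a distribution $\mu$ on $\cX$, put $f_\mu(y)=\E_{x\sim\mu}f(x,y)$. We write $\mu_X$ for the empirical distribution of $X\in\cX^n$, and $f_X$ for $f_{\mu_X}$. An algorithm is \emph{$\eps$-DP} \cite{DMNS} if replacing one input point changes the probability of each output by a factor of at most $e^\eps$.

\paragraph{Function release.}
As in \cite{WNM,BLMST}, privacy covers the whole data structure, and accuracy is required in expectation for each fixed query.

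\begin{definition}[Release]\label{def:release}
Let $n_f(\alpha,\eps)$ be the least $n$ for which some $\eps$-DP algorithm maps each $X\in\cX^n$ to a function $\cD:\cY\to[0,1]$ with $\E|\cD(y)-f_X(y)|\le\alpha$ for every $y$.
\end{definition}

We compare this number with two quantities that do not involve privacy.

\begin{definition}[Sketch Size]\label{def:sketch}
In a $b$-bit sketch, Alice and Bob share a random seed $r$. Alice holds $x$ and sends a possibly randomized message $m\in\{0,1\}^b$. Bob holds $y$ and outputs $D(\omega,y)\in[0,1]$, where $\omega=(r,m)$. Let $b_f(\alpha)$ be the least $b\ge1$ for which some sketch has $\E|D(\omega,y)-f(x,y)|\le\alpha$ for all $x,y$. Let $b'_f(\alpha)$ be the same quantity with the roles of $x$ and $y$ exchanged.
\end{definition}

\begin{definition}[Non-Private Sample Size]\label{def:sample}
Let $s_f(\alpha)$ be the least $s\ge1$ for which there are functions $\hat f_T:\cY\to[0,1]$, indexed by $T\in\cX^s$, with $\E_{T\sim\mu^s}\max_y|\hat f_T(y)-f_\mu(y)|\le\alpha$ for every $\mu$.
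\end{definition}

For Boolean $f$ and small constant $\alpha$, the quantity $s_f(\alpha)$ has the order of the VC dimension of $\{f(\cdot,y)\}_y$.

\begin{remark}[Conventions]
We assume $\eps\le1$, and $\alpha\le1/10$ whenever $\alpha$ is a variable. Seeds and outputs take finitely many values, which rounding ensures at an arbitrarily small cost in error. The notation $\tO$ hides factors polylogarithmic in the sketch size and the inverse accuracy, and also in $n$ in the results on distance queries.
\end{remark}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
{\small
\begin{tabular}{c|c|c|c|c}
Type of $f$ & Needed by every $f$ & Our upper bound & Needed by some $f$ & Prior generic bound\\ \hline
Symmetric & $b$ & $b^2$ & $b^2$ & $\min\{s\log|\cX|,\,2^{O(b)}\}$\\
Arbitrary & $b+\sqrt{s}$ & $\min\{bb',\,b^2s\}$ & $bb'$ and $bs$ & $\min\{s\log|\cX|,\,2^{O(b)}\}$
\end{tabular}}
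\caption{Bounds on $\eps\cdot n_f$ for constant error. Logarithmic factors and constant-factor changes of the error are suppressed. The prior bounds come from \cite{BLR,Roth} and from a noisy histogram of messages.}
\label{table:results}
\end{table}

\paragraph{Discussion of Results.}
Table~\ref{table:results} summarizes the bounds. In Theorems~\ref{thm:i1}--\ref{thm:i3} the error is a constant, which may change by a constant factor between the two sides of an inequality. Our main result covers all bounded kernels and distances.

\begin{theorem}[Informal; see Theorems \ref{thm:two}, \ref{thm:lbb}, \ref{thm:product} and Remark \ref{rem:tight}]\label{thm:i1}
Every symmetric $f$ with sketch size $b$ satisfies
\[\Omega(b/\eps)\le n_f\le\tO(b^2/\eps).\]
Each of the two bounds is attained, up to logarithmic factors, by a symmetric function.
\end{theorem}

So a family of symmetric functions can be released from a constant, polylogarithmic or polynomial number of points exactly when it has sketches of constant, polylogarithmic or polynomial size, respectively. The upper bound is the main contribution. It follows from the bound $\tO(bb'/\eps)$, valid for all $f$. The classical bound for arbitrary queries is $O(\log|\cX|\log|\cY|/\eps)$ \cite{BLR}, and we replace each of its two description lengths by a sketch size. The saving can be unbounded. For example, if each point has nonzero similarity to at most $K$ points, then $\tO(\log^2K/\eps)$ data points suffice on any domain (Corollary~\ref{cor:sparse}).

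Without symmetry, a small sketch is not enough. The only other obstacle is statistical.

\begin{theorem}[Informal; see Corollary \ref{cor:asym} and Theorems \ref{thm:lbb}, \ref{thm:lbs}]\label{thm:i2}
Every $f$ with sketch size $b$ and non-private sample size $s$ satisfies $\Omega((b+\sqrt s)/\eps)\le n_f\le\tO(b^2s/\eps)$.
\end{theorem}

This characterization extends beyond sums. The authors of \cite{BLMST} ask about similarities such as optimal transport, which compare whole distributions. Let $g(\mu,y)\in[0,1]$ be any function of a distribution $\mu$ and a query $y$, where $y$ may itself describe a distribution. Define $b$ and $s$ as before, except that Alice now holds $\mu$.

\begin{theorem}[Informal; see Theorems \ref{thm:general}, \ref{thm:lbb}, \ref{thm:lbs}]\label{thm:i3}
For every $g$, the number of samples from $\mu$ needed for a $1$-DP release of $g(\mu,\cdot)$ lies between $\Omega(b+\sqrt s)$ and $\tO(b^2s)$.
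\end{theorem}

Finally, \cite{BLMST} show that a small relative error reduces the additive error of $\ell_2$ distance sums to a polylogarithm. We show that this holds for every sketchable metric.

\begin{theorem}[Informal; see Theorem \ref{thm:relative}]
Suppose a metric of diameter $1$ has $b$-bit sketches with approximation $1\pm\alpha$. Then sums of distances have an $\eps$-DP data structure with relative error $O(\alpha)$ and additive error $\mathrm{poly}(b,\log n,1/\alpha)/\eps$.
\end{theorem}

Our results concern the trade-off between privacy and accuracy. The generic constructions are not computationally efficient, and we have not optimized the powers of $1/\alpha$. The specialized algorithms remain preferable for the functions they cover.

\section{Technical Overview}

A sketch is accurate for a pair $(x,y)$ fixed before the seed is drawn. Once the seed is known, there may be no message that is accurate for all $y$, so the exponential mechanism cannot score messages by their worst error. The natural repair is to compress the queries too, and to apply \cite{BLR} to the compressed domain. This requires a \emph{simultaneous} protocol, in which $f(x,y)$ is estimated from two short messages alone. Such protocols can be exponentially longer than one-way sketches, even for symmetric functions \cite{BGKL,BJKS}. We therefore proceed in two different steps.

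\paragraph{Canonical Messages via Maximum Entropy.}
Among the distributions of messages that are accurate for $\mu$, we choose the one of nearly maximal entropy, using a regularized convex program. Call it $P^*$. Accuracy enters the program only through averages over the seed, so the rare errors of the sketch cannot be exploited. We show that solving the same program on $t$ samples gives a distribution within expected KL divergence $\Lambda/t$ of $P^*$. When $f$ also has a sketch in the reverse direction, that sketch provides a smooth substitute for the maximum over all queries, and we obtain $\Lambda=O(bb')$.

\paragraph{Private Sampling via Lists of Many Lengths.}
It remains to draw one message from $P^*$ privately. The known method \cite{GKM,Stable} splits the data into groups of size about $\Lambda$, uses shared randomness to make the groups agree on a message, and takes a private vote. A vote among $2^b$ candidates needs about $b$ voters, so the method uses $\Lambda b$ samples. This would give a cubic bound in Theorem~\ref{thm:i1}.

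We observe that a group of size $\Lambda/k$ can already place the correct message in a list of length $2^k$. For each $k=1,2,4,\dots$ up to $b$, we form about $k$ such groups, and we combine all their votes in one score. The groups with parameter $2k$ leave only $2^{O(k)}$ serious candidates, and the $k$ groups of the next size are enough to rule out most of these. Each value of $k$ costs about $\Lambda$ samples, and the total is $\tO(\Lambda+b)$.

\paragraph{Lower Bounds via Compression and Concentration.}
The output of a pure DP algorithm can be compressed to about $\eps n$ bits by rejection sampling, which gives a sketch. Its output distribution also concentrates when the input is random, which gives a non-private estimator that is accurate on all queries at once.

\subsection{Outline of the Paper}
Section~\ref{sec:sampler} constructs the sampler. Section~\ref{sec:two} proves the upper bound for symmetric functions, and Section~\ref{sec:general} treats general similarities. Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:cor} gives the applications to sparse similarities and to distance queries.

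\section{Related Work}

\paragraph{Generic Query Release.}
The basic result that applies to every $f$ is the following.

\begin{theorem}[\cite{BLR}]
If $n\ge C\log|\cX|\log|\cY|/(\alpha^3\eps)$ for a large constant $C$, then some $\eps$-DP algorithm outputs $\cD$ with $\E\max_y|\cD(y)-f_X(y)|\le\alpha$.
\end{theorem}

The factor $\log|\cY|$ can be replaced by a VC or fat-shattering dimension \cite{BLR,Roth}, and the optimal dependence on $\alpha$ was found recently \cite{Fitz}. If all queries must be accurate at once, then even the equality function needs $\Omega(\log|\cX|/\eps)$ points \cite{BBKN}. The per-query guarantee of Definition~\ref{def:release} is thus essential to our results. Linear sketches of the vector of answers give optimal bounds for the error \emph{averaged} over queries \cite{Nikolov,CSS}, which does not control each query. Factorization norms characterize the local model, and approximate DP for very large datasets \cite{ENU}. The closest domain-free result we know is \cite{GGKM}. It releases Boolean queries under approximate DP, from a number of points polynomial in the primal and dual Littlestone dimensions.

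\paragraph{Privacy and Communication.}
McGregor et al.\ \cite{MMPRTV} show that private protocols can be compressed, and that short deterministic protocols for low-sensitivity functions can be made private. Feldman and Xiao \cite{FX}, building on \cite{BNS}, characterize pure private PAC \emph{learning} by one-way communication. Their parameter is our $b'$, and a learner needs only small average error on the data distribution. Our Theorem~\ref{thm:lbb} is an easy variant of the compression arguments in these works. The conversion of randomized sketches into private data structures is, to our knowledge, new.

\paragraph{Stability.}
Correlated sampling followed by private voting is due to \cite{GKM}; see also \cite{ILPS,Stable,Afzali}. Lists of candidates appear in \cite{GGKM,GKM}. Our addition is the use of lists of many lengths, which removes the multiplicative cost of the vote. We also use the Poisson matching lemma \cite{LA}, regularized maximum entropy \cite{DPS}, and the stability of regularized minimizers \cite{BE}. The inequalities of Pinsker, Hoeffding, Efron--Stein and Massart can be found in \cite{BLM}.

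\section{A Private Sampler}\label{sec:sampler}

Fix a distribution $\pi$ of seeds and a message length $b$. A \emph{code} is a distribution $P$ of pairs $\omega=(r,m)$, with $m\in\{0,1\}^b$, under which $r\sim\pi$. We write $P_r$ for the law of $m$ given $r$. Let $U$ be the code whose message is uniform. With natural logarithms, every code satisfies $0\le\KL(P\|U)\le b$.

\begin{definition}[Stability]
Let $A_t$, for $t\ge1$, be maps from $\cZ^t$ to codes. They are \emph{$\Lambda$-stable} at a distribution $\nu$ on $\cZ$, with \emph{target} code $P^*$, if $\E_{S\sim\nu^t}\KL(P^*\|A_t(S))\le\Lambda/t$ for all $t\ge1$.
\end{definition}

Draw $r\sim\pi$ and independent standard exponential variables $E_m$, one for each message. For a code $P$, let $\List_L(P)$ consist of the $L$ messages with the smallest values of $E_m/P_r(m)$, with ties broken in a fixed order. The next lemma is a form of the Poisson matching lemma \cite{LA}.

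\begin{lemma}\label{lem:list}
Let $P^*,P$ be codes, let $\kappa=\KL(P^*\|P)$, and let $m^*$ be the element of $\List_1(P^*)$. Then $(r,m^*)\sim P^*$, and
\[\Pr[m^*\notin\List_L(P)]\le\frac{\kappa+\sqrt{2\kappa}}{\ln(L+1)}.\]
\end{lemma}

\begin{proof}
Assume $\kappa<\infty$. Fix $r$, and put $p=P^*_r$, $q=P_r$ and $\delta=\TV(p,q)$. By the standard properties of exponential variables, $m^*\sim p$, and $W=\min_mE_m/p(m)$ is standard exponential and independent of $m^*$. Moreover, given $(m^*,W)$, the differences $E_m-Wp(m)$ for $m\ne m^*$ are standard exponentials.

Let $u=p(m^*)/q(m^*)$. A message $m$ precedes $m^*$ in the order defined by $q$ when $E_m<Wuq(m)$. Given $(m^*,W)$, this has probability at most $W(uq(m)-p(m))_+$. Since $(uq-p)_+\le(u-1)_+q+(q-p)_+$, the expected number of predecessors given $m^*$ is at most $(u-1)_++\delta$. By Markov's inequality,
\[\Pr[m^*\notin\List_L(P)\mid r,m^*]\le\min\Big\{1,\frac{(u-1)_+}{L}\Big\}+\frac{\delta}{L}\le\frac{(\ln u)_++\delta}{\ln(L+1)}.\]
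The last step uses $\ln(1+z)\ge(z/L)\ln(1+L)$ for $0\le z\le L$. Next,
\[\E[(\ln u)_+\mid r]=\KL(p\|q)+\sum_{m:\,p(m)>0}p(m)\Big(\ln\frac{q(m)}{p(m)}\Big)_+\le\KL(p\|q)+\delta.\]
Averaging over $r$ bounds the probability by $(\kappa+2\TV(P^*,P))/\ln(L+1)$. Pinsker's inequality finishes the proof.
\end{proof}

\begin{algorithm}[ht]
\caption{Private sampler}\label{alg:sampler}
\begin{algorithmic}[1]
\State \textbf{Input:} a sequence of elements of $\cZ$, maps $A_t$, parameters $\Lambda>0$ and $\beta\in(0,1/2)$
\State $h\gets\max\{1,\lceil\log_2b\rceil\}$ and $\gamma\gets\beta/(5h)$
\State Draw $r$ and $(E_m)_m$ independently of the input \Comment{\emph{shared by all lists}}
\For{each level $j=0,\dots,h-1$}
\State $L_j\gets2^{2^j}-1$, \quad $t_j\gets\lceil8\Lambda/(\gamma^22^j)\rceil$, \quad $k_j\gets\lceil8(2^{j+1}+\ln(2/\gamma))\rceil$
\State Form $k_j$ disjoint groups, each of $t_j$ unused input elements
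\State $v_j(m)\gets$ the number of these groups $S$ with $m\in\List_{L_j}(A_{t_j}(S))$
\EndFor
\State $\mathrm{score}(m)\gets\sum_j\min\{v_j(m),\,3k_j/4\}$
\State \textbf{Return} $(r,m)$, where $m$ is drawn with probability proportional to $e^{\mathrm{score}(m)/2}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:private}
Algorithm~\ref{alg:sampler} is $1$-DP for any maps $A_t$.
\end{lemma}

\begin{proof}
Fix $r$ and $(E_m)_m$. An input element affects one list, so it changes each score by at most $1$. The last step is therefore a $1$-DP exponential mechanism \cite{MT}.
\end{proof}

\begin{theorem}\label{thm:sampler}
Algorithm~\ref{alg:sampler} reads $\tO(\Lambda/\beta^2+b)$ input elements. Suppose they are drawn independently from $\nu$, and that the maps $A_t$ are $\Lambda$-stable at $\nu$ with target $P^*$. Then the law of the output is within total variation distance $\beta$ of $P^*$.
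\end{theorem}

\begin{proof}
The number of elements read is
\[\sum_jk_jt_j=O\big(\Lambda\gamma^{-2}(h+\log(1/\gamma))+b+h\log(1/\gamma)\big).\]
Let $m^*$ be the element of $\List_1(P^*)$. As $(r,m^*)\sim P^*$, it is enough to show that the algorithm returns $m^*$ with probability at least $1-\beta$.

\emph{The message $m^*$ has the maximum possible score.} A group $S$ at level $j$ is independent of $r$ and $(E_m)_m$, and satisfies $\E\,\KL(P^*\|A_{t_j}(S))\le\gamma^22^j/8$. By Lemma~\ref{lem:list} and Jensen's inequality, its list misses $m^*$ with probability at most
\[\frac{\gamma^22^j/8+\gamma2^{j/2}/2}{2^j\ln2}\le\gamma.\]
By Markov's inequality and a union bound, with probability at least $1-4h\gamma$ we have $v_j(m^*)\ge3k_j/4$ at every level. Fix lists for which this holds.

\emph{The other messages have small total weight.} Call $m$ \emph{popular} at level $j$ if $v_j(m)>k_j/2$. Fewer than $2L_j$ messages are popular at level $j$. As $L_0=1$, only $m^*$ is popular at level $0$. So we may assign each $m\ne m^*$ to the highest level $j$ at which it is not popular. Its score is then at most $\mathrm{score}(m^*)-k_j/4$.

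At most $2\cdot2^{2^{j+1}}$ messages are assigned to level $j$. Indeed, for $j<h-1$ they are all popular at level $j+1$, and for $j=h-1$ we use $2^b\le2^{2^h}$. The probability of returning a message other than $m^*$ is thus at most
\[\sum_{j=0}^{h-1}2\cdot2^{2^{j+1}}e^{-k_j/8}\le h\gamma.\]
The total failure probability is at most $5h\gamma=\beta$.
\end{proof}

The sampler takes independent samples. We pass to arbitrary datasets by a standard resampling step (see, e.g., \cite{BNSV}).

\begin{lemma}\label{lem:resample}
Let $M$ be $\eps$-DP on inputs of size $N$. Given an input of size $n$, draw $N$ of its points independently with replacement and run $M$ on them. This algorithm is $(2\eps N/n)$-DP.
\end{lemma}

\begin{proof}
Let $X,X'$ differ in one point. Switch the $N$ draws from $\mu_X$ to $\mu_{X'}$ one at a time. Fix the other draws, and let $p(x)$ be the probability of a given output when the current draw is $x$. Since $\max p\le e^\eps\min p$,
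\[|\E_{\mu_X}p-\E_{\mu_{X'}}p|\le\frac{e^\eps-1}{n}\min p\le\frac{2\eps}{n}\min p.\]
Each switch thus changes the probability by a factor of at most $1+2\eps/n$.
\end{proof}

\section{From Sketches to Private Data Structures}\label{sec:two}

We now prove the main upper bound. For symmetric $f$ we have $b'=b$.

\begin{theorem}\label{thm:two}
For every $f$, with $b=b_f(\alpha)$ and $b'=b'_f(\alpha)$,
\[n_f(7\alpha,\eps)=\tO\Big(\frac{bb'}{\alpha^6\eps}\Big).\]
The same error is achieved for all larger datasets. The data structure consists of $\lceil\alpha^{-2}\rceil$ seeds and messages of the given sketch, and a query averages their decodings.
\end{theorem}

We use a version of Csisz\'ar's Pythagorean inequality \cite{Csiszar}.

\begin{lemma}\label{lem:pyth}
Let $\sigma\mapsto P_\sigma$ be an affine map from a convex set to codes, and let $\Psi$ be a convex function on that set. If $\sigma_0$ minimizes $F(\sigma)=\KL(P_\sigma\|U)+\Psi(\sigma)$, then $\KL(P_\sigma\|P_{\sigma_0})\le F(\sigma)-F(\sigma_0)$ for every $\sigma$.
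\end{lemma}

\begin{proof}
For $\lambda\in(0,1)$, let $\sigma_\lambda=(1-\lambda)\sigma_0+\lambda\sigma$ and $Q=P_{\sigma_\lambda}$. Expanding the logarithms gives
\[(1-\lambda)\KL(P_{\sigma_0}\|U)+\lambda\KL(P_\sigma\|U)=\KL(Q\|U)+(1-\lambda)\KL(P_{\sigma_0}\|Q)+\lambda\KL(P_\sigma\|Q).\]
Hence $F(\sigma_0)\le F(\sigma_\lambda)\le(1-\lambda)F(\sigma_0)+\lambda F(\sigma)-\lambda\KL(P_\sigma\|Q)$. So $\KL(P_\sigma\|Q)\le F(\sigma)-F(\sigma_0)$. Let $\lambda\to0$ and use the lower semicontinuity of KL divergence.
\end{proof}

\subsection{A Smooth Penalty from the Reverse Sketch}

Let $r'$ and $D'$ be the seed and decoder of a $b'$-bit sketch of $y$ with error $\alpha$. Put $\theta=\alpha/(b'+1)$. For $\xi\in\mathbb{R}^\cX$, define
\[\Phi(\xi)=\theta\,\E_{r'}\ln\Bigg(\frac{1}{2^{b'+1}}\sum_{m'\in\{0,1\}^{b'}}\ \sum_{c=\pm1}\exp\Big(\frac{c}{\theta}\big\langle\xi,D'((r',m'),\cdot)\big\rangle\Big)\Bigg).\]
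This function is continuous and convex, and $\Phi(0)=0$.

\begin{lemma}\label{lem:phi}
For all distributions $\mu,\sigma$ on $\cX$:
\begin{enumerate}
\item $\max_y|f_\mu(y)-f_\sigma(y)|\le\Phi(\mu-\sigma)+3\alpha$.
\item $\E_{S\sim\mu^t}\Phi(\mu_S-\sigma)\le\Phi(\mu-\sigma)+1/(8\theta t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
When $\omega'$ is the sketch of $y$, the function $\E D'(\omega',\cdot)$ is within $\alpha$ of $f(\cdot,y)$ everywhere. Therefore
\[|f_\mu(y)-f_\sigma(y)|\le2\alpha+\E_{r'}\max_{m'}\big|\langle\mu-\sigma,D'((r',m'),\cdot)\rangle\big|.\]
Keeping only the largest summand in $\Phi$ shows that the last term is at most $\Phi(\mu-\sigma)+\theta(b'+1)\ln2$. This proves the first claim.

For the second, Hoeffding's lemma gives $\E_S\exp(\pm\langle\mu_S-\mu,\phi\rangle/\theta)\le\exp(1/(8\theta^2t))$ for every $\phi:\cX\to[0,1]$. Move $\E_S$ inside the logarithm by Jensen's inequality and apply this to each summand.
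\end{proof}

\subsection{The Canonical Code}

Take a $b$-bit sketch of $x$ with error $\alpha$ and decoder $D$. Let $P_x$ be the law of $\omega$ when Alice holds $x$. For a distribution $\sigma$ on $\cX$, let $P_\sigma=\sum_x\sigma(x)P_x$. With $B=b/\alpha$, define
\[F_\mu(\sigma)=\KL(P_\sigma\|U)+B\,\Phi(\mu-\sigma),\qquad V(\mu)=\min_\sigma F_\mu(\sigma).\]
Fix a minimizer $\sigma(\mu)$ for each $\mu$, and set $A_t(S)=P_{\sigma(\mu_S)}$.

\begin{lemma}\label{lem:canonical}
For every $\mu$, the code $P^*=P_{\sigma(\mu)}$ satisfies $|\E_{\omega\sim P^*}D(\omega,y)-f_\mu(y)|\le5\alpha$ for all $y$. The maps $A_t$ are $\Lambda$-stable at $\mu$ with target $P^*$, where $\Lambda=b(b'+1)/(8\alpha^2)$.
\end{lemma}

\begin{proof}
Write $\sigma^*=\sigma(\mu)$. We have $B\,\Phi(\mu-\sigma^*)\le V(\mu)\le F_\mu(\mu)\le b$, so $\Phi(\mu-\sigma^*)\le\alpha$. By Lemma~\ref{lem:phi}, $f_{\sigma^*}$ is within $4\alpha$ of $f_\mu$. By the accuracy of the sketch, $\E_{P^*}D(\omega,\cdot)$ is within $\alpha$ of $f_{\sigma^*}$. This proves the first claim.

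The function $F_\mu(\sigma)$ is jointly convex in $(\mu,\sigma)$, so its partial minimum $V$ is convex. Hence $\E V(\mu_S)\ge V(\mu)=F_\mu(\sigma^*)$. Lemmas~\ref{lem:pyth} and~\ref{lem:phi} now give
\begin{align*}
\E\,\KL(P^*\|A_t(S))&\le\E F_{\mu_S}(\sigma^*)-\E V(\mu_S)\\
&\le B\big(\E\,\Phi(\mu_S-\sigma^*)-\Phi(\mu-\sigma^*)\big)\le\frac{B}{8\theta t}=\frac{\Lambda}{t}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
First suppose the input consists of independent samples from $\mu$. Run Algorithm~\ref{alg:sampler} with $\beta=\alpha$ on $k=\lceil\alpha^{-2}\rceil$ disjoint parts of the input, using independent randomness. From the outputs $\omega_1,\dots,\omega_k$, form $\cD(y)=\frac1k\sum_iD(\omega_i,y)$.

This algorithm is $1$-DP by Lemma~\ref{lem:private}, and it reads $N=\tO(bb'/\alpha^6)$ points. By Theorem~\ref{thm:sampler} and Lemma~\ref{lem:canonical}, the mean of $\cD(y)$ is within $6\alpha$ of $f_\mu(y)$. The $k$ terms are independent, so its standard deviation is at most $\alpha$. The expected error is at most $7\alpha$.

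Given an arbitrary dataset $X$ of size $n\ge2N/\eps$, run this algorithm on $N$ independent draws from $\mu_X$. The result is $\eps$-DP by Lemma~\ref{lem:resample}.
\end{proof}

\section{Asymmetric and Nonlinear Similarities}\label{sec:general}

Let $g(\mu,y)\in[0,1]$ be any function of a distribution $\mu$ on $\cX$ and a query $y$. Define $b_g$ as in Definition~\ref{def:sketch}, with Alice holding $\mu$ and Bob estimating $g(\mu,y)$. Define $s_g$ as in Definition~\ref{def:sample}, with $g(\mu,y)$ in place of $f_\mu(y)$. Let $N_g(\alpha)$ be the least number of independent samples from which a $1$-DP algorithm can output $\cD$ with $\E|\cD(y)-g(\mu,y)|\le\alpha$ for all $\mu$ and $y$. By Lemma~\ref{lem:resample}, this also gives an $\eps$-DP release of $g(\mu_X,\cdot)$ for every dataset $X$ of size at least $2N_g(\alpha)/\eps$.

\begin{theorem}\label{thm:general}
For every $g$, with $b=b_g(\alpha)$ and $s=s_g(\alpha)$, we have $N_g(5\alpha)=\tO(b^2s/\alpha^4)$.
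\end{theorem}

\begin{proof}
Let $D$ be the decoder of the sketch, and let $P_\mu$ be the code produced when Alice holds $\mu$. Let $\hat g_T$ be the non-private estimator. We run the sampler with $\cZ=\cX^s$ and $\nu=\mu^s$, so that each input element is a block of $s$ samples. For a code $P$ and a block $T$, define
\[\Psi(P,T)=\max_y\E_{\omega\sim P}|D(\omega,y)-\hat g_T(y)|.\]
This loss is convex in $P$, and $|\Psi(P,T)-\Psi(P',T)|\le\TV(P,P')$. With $B=b/\alpha$ and $S=(T_1,\dots,T_t)$, let
\[F(P)=\KL(P\|U)+B\,\E_{T\sim\nu}\Psi(P,T),\qquad F_S(P)=\KL(P\|U)+\frac Bt\sum_{i=1}^t\Psi(P,T_i).\]
Let $P^*$ minimize $F$ and let $A_t(S)$ minimize $F_S$, in both cases over all codes.

\emph{Accuracy.} The triangle inequality gives $\E_T\Psi(P_\mu,T)\le2\alpha$. So $F(P^*)\le b+2\alpha B=3\alpha B$, and $\E_T\Psi(P^*,T)\le3\alpha$. A second use of the triangle inequality gives $\E_{P^*}|D(\omega,y)-g(\mu,y)|\le4\alpha$ for all $y$.

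\emph{Stability.} We follow the argument of \cite{BE}. Let $S^i$ be $S$ with $T_i$ replaced by an independent copy $T_i'$. Put $P=A_t(S)$ and $P^i=A_t(S^i)$. By Pinsker's inequality and Lemma~\ref{lem:pyth},
\begin{align*}
4\,\TV(P,P^i)^2&\le\KL(P^i\|P)+\KL(P\|P^i)\\
&\le F_S(P^i)-F_S(P)+F_{S^i}(P)-F_{S^i}(P^i)\le\frac{2B}{t}\TV(P,P^i).
\end{align*}
Thus $\TV(P,P^i)\le B/(2t)$. The pairs $(P,T_i')$ and $(P^i,T_i)$ have the same law, so
\[\E[F(P)-F_S(P)]=\frac Bt\sum_i\E[\Psi(P^i,T_i)-\Psi(P,T_i)]\le\frac{B^2}{2t}.\]
Since $\E F_S(P^*)=F(P^*)\le\E F(P)$, Lemma~\ref{lem:pyth} yields
\[\E\,\KL(P^*\|P)\le\E[F_S(P^*)-F_S(P)]\le\frac{B^2}{2t}.\]

Run Algorithm~\ref{alg:sampler} with $\Lambda=B^2/2$ and $\beta=\alpha$, and output $\cD=D(\omega,\cdot)$. By Theorem~\ref{thm:sampler}, it reads $\tO(b^2/\alpha^4)$ blocks and has error at most $5\alpha$. Each sample lies in one block, so it is $1$-DP.
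\end{proof}

\begin{corollary}\label{cor:asym}
For every $f$, we have $n_f(10\alpha,\eps)=\tO\big(b_f(\alpha)^2s_f(\alpha)/(\alpha^8\eps)\big)$.
\end{corollary}

\begin{proof}
Let $g(\mu,y)=f_\mu(y)$. Alice draws $k=\lceil\alpha^{-2}\rceil$ points from $\mu$ and sketches them with independent seeds. Bob averages the decodings. The bias and the standard deviation are each at most $\alpha$, so $b_g(2\alpha)\le k\,b_f(\alpha)$. Apply Theorem~\ref{thm:general} with error $2\alpha$, and then Lemma~\ref{lem:resample}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Bounds for Every Similarity}

\begin{theorem}\label{thm:lbb}
For every $f$, we have $b_f(2\alpha)\le2\eps\,n_f(\alpha,\eps)+\log_2\ln(1/\alpha)+2$. For every $g$, we have $b_g(2\alpha)\le2N_g(\alpha)+\log_2\ln(1/\alpha)+2$.
\end{theorem}

\begin{proof}
Take an algorithm for $n=n_f(\alpha,\eps)$ points. Let $Q$ be the law of its output on a fixed dataset, and let $Q_x$ be the law on $n$ copies of $x$. Group privacy gives $Q_x\le e^{\eps n}Q$. The seed is a sequence of $\lceil e^{\eps n}\ln(1/\alpha)\rceil$ independent draws from $Q$. Alice accepts a draw $\cD$ with probability $e^{-\eps n}Q_x(\cD)/Q(\cD)$ and sends the index of the first accepted draw. Bob evaluates that draw at $y$.

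Each draw is accepted with probability $e^{-\eps n}$, so all are rejected with probability at most $\alpha$. In that case Alice sends any index. Otherwise the chosen draw has law $Q_x$. The error is at most $2\alpha$, and the index has the claimed length. For $g$, take $\eps=1$ and replace $Q_x$ by the law of the output on independent samples from $\mu$.
\end{proof}

The next proof is in the spirit of the reductions from privacy to replicability \cite{Stable}.

\begin{theorem}\label{thm:lbs}
For every $f$, we have $s_f(2\alpha)\le\lceil(2\eps\,n_f(\alpha,\eps)/\alpha)^2\rceil$. For every $g$, we have $s_g(3\alpha)\le\lceil(2N_g(\alpha)/\alpha)^2\rceil$.
\end{theorem}

\begin{proof}
Let $n=n_f(\alpha,\eps)$ and $t=\lceil(2\eps n/\alpha)^2\rceil$. Given $T\in\cX^t$, draw a dataset $X$ of $n$ points from $\mu_T$ and run the private algorithm on $X$. Let $Q_T$ be the law of the output, and put $\hat f_T(y)=\E_{\cD\sim Q_T}\cD(y)$.

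By Lemma~\ref{lem:resample}, this procedure is $\eta$-DP with $\eta=2\eps n/t$, and we have $\eta^2\le t\eta^2\le\alpha^2$. Let $u_T$ be the entrywise square root of $Q_T$. If $T,T'$ differ in one point, then $\|u_T-u_{T'}\|_2\le e^{\eta/2}-1\le\eta$. Now let $T,T'\sim\mu^t$ be independent. The Efron--Stein inequality, summed over coordinates, gives $\E\|u_T-u_{T'}\|_2^2\le t\eta^2\le\alpha^2$. By Cauchy--Schwarz, $\TV(Q_T,Q_{T'})\le\|u_T-u_{T'}\|_2$. Hence
\[\E_T\max_y\big|\hat f_T(y)-\E_{T'}\hat f_{T'}(y)\big|\le\E\,\TV(Q_T,Q_{T'})\le\alpha.\]
Finally, $\E_{T'}\hat f_{T'}(y)$ is within $\alpha$ of $\E f_X(y)=f_\mu(y)$.

For $g$, use the same estimator with $\eps=1$ and $n=N_g(\alpha)$. The $n$ draws hit distinct positions of $T$ except with probability $n^2/(2t)\le\alpha$, and on that event $X\sim\mu^n$. So the mean of the estimator is within $2\alpha$ of $g(\mu,y)$.
\end{proof}

\subsection{Tightness}

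We now show that the product in Theorem~\ref{thm:two} is necessary. The instance has the block structure of the composition bounds in \cite{BUV}, and the analysis uses the inner product extractor \cite{CG}, as in \cite{MMPRTV}.

\begin{theorem}\label{thm:product}
Let $k\ge60$ and $k\le v\le2^{k/10}$. There is a Boolean $f$ with $b_f(0)=O(k)$, $b'_f(0)=O(v)$ and $s_f(\alpha)=O(v/\alpha^2)$, such that $n_f(1/4,\eps)>kv/(4\eps)$. There is also a symmetric Boolean $f$ with $b_f(0)\le2k+1$ and $n_f(1/4,\eps)>k^2/(4\eps)$.
\end{theorem}

\begin{proof}
Let $\cX=[v]\times\F_2^k$ and $\cY=\F_2^v\times\F_2^k$, and set
\[f((i,x),(w,y))=w_i+\langle x,y\rangle\bmod2.\]
The bounds on $b_f$ and $b'_f$ follow by sending the whole input. The bound on $s_f$ follows from Hoeffding's inequality and $\log_2|\cY|\le2v$.

Suppose an algorithm has error at most $1/4$ on $n\le kv/(4\eps)$ points. Draw $x_1,\dots,x_v,y\in\F_2^k$ uniformly and independently. Let $X$ consist of the points $(i,x_i)$, with fixed multiplicities that are at most $\lceil n/v\rceil$ and sum to $n$. Let $\cD$ be the output on $X$.

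By group privacy, changing one $x_i$ changes the probability of any output by a factor of at most $e^{k/4+1}$. By Bayes' rule, given $\cD$ and $x_1,\dots,x_{i-1}$, every value of $x_i$ has probability at most $e^{k/4+1}2^{-k}\le2^{-k/2}$. Since $y$ is independent of $(\cD,x_1,\dots,x_v)$, Parseval's identity gives
\[\E_y\Big(\E\big[(-1)^{\langle x_i,y\rangle}\mid\cD,y,x_1,\dots,x_{i-1}\big]\Big)^2\le2^{-k/2}.\]
Put $w_i=\langle x_i,y\rangle$. Then $(\cD,y,w_1,\dots,w_i)$ is within total variation distance $2^{-k/4}$ of the same tuple with $w_i$ replaced by a fresh uniform bit. By a hybrid argument, $(\cD,y,w)$ is within $v2^{-k/4}$ of $(\cD,y,z)$, where $z$ is uniform and independent. The same holds for $(\cD,y,w+\mathbf 1)$. Therefore
\[\E\,\cD(w+\mathbf 1,y)-\E\,\cD(w,y)\le2v2^{-k/4}<1/2.\]
However, $f_X(w,y)=0$ and $f_X(w+\mathbf 1,y)=1$. Both queries are independent of the algorithm's coins, so its accuracy makes the difference at least $1/2$. This is a contradiction.

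For the symmetric example take $v=k$. Extend $f$ symmetrically to the disjoint union of $\cX$ and $\cY$, with value $0$ on pairs from the same side. The domain has at most $2^{2k+1}$ points, and the lower bound still applies.
\end{proof}

\begin{remark}\label{rem:tight}
Theorems~\ref{thm:lbb} and~\ref{thm:lbs} are also tight for constant error.
\begin{enumerate}
\item Extend $f(x,j)=x_j$ on $\{0,1\}^k\times[k]$ symmetrically, as above. Its sketch size is $\Omega(k)$ by the lower bound for indexing \cite{KNR}. Release the coordinate sums of the strings in $X$ with Laplace noise of scale $O(k/\eps)$, and the counts of the indices in $X$ with noise of scale $O(1/\eps)$. This gives $n_f(\alpha,\eps)=O(k/(\alpha\eps))$.
\item The function $f(j,y)=y_j$ on $[v]\times\{0,1\}^v$ has $b_f(0)=O(\log v)$. It has $s_f(1/4)=\Omega(v)$, since estimating $f_\mu$ means learning $\mu$ in total variation distance. A noisy histogram gives $n_f(\alpha,\eps)=O(\sqrt v/(\alpha\eps))$. By Theorem~\ref{thm:lbs}, this example also shows that Theorem~\ref{thm:i1} needs symmetry.
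\end{enumerate}
\end{remark}

\section{Corollaries of Our Characterization}\label{sec:cor}

\subsection{Sparse Similarities}

\begin{corollary}\label{cor:sparse}
Let $f$ be symmetric, and suppose that for each $y$ at most $K$ points $x$ have $f(x,y)>0$. Then $n_f(7\alpha,\eps)=\tO(\log^2(K/\alpha)/(\alpha^6\eps))$.
\end{corollary}

\begin{proof}
Alice sends a random hash of $x$ with $\lceil K/\alpha\rceil$ possible values. Bob looks for a point $x'$ with that hash and $f(x',y)>0$. He outputs $f(x',y)$ if he finds one, and $0$ otherwise. He errs only if one of at most $K$ points other than $x$ collides with $x$, which has probability at most $\alpha$. Apply Theorem~\ref{thm:two}.
\end{proof}

Simultaneous protocols cannot give this bound. Take points $(z,i)$ with $z\in\{0,1\}^K$ and $i\in\F_2^{\log_2K}$. Let the similarity of $(z,i)$ and $(z',j)$ be $z_{i+j}$ if $z=z'$, and $0$ otherwise. The corollary applies to this function, but its simultaneous protocols need $\Omega(\sqrt K)$ bits \cite{BGKL,BJKS}.

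\subsection{Distance Queries with Relative Error}

Theorem~\ref{thm:general} is linear in $s$. This lets us apply it to the logarithm of a distance sum and lose only a small additive error.

\begin{theorem}\label{thm:relative}
Let $(\cX,\rho)$ be a metric space of diameter at most $1$, and let $\alpha$ be below a small absolute constant. Suppose a $b$-bit one-way protocol estimates each $\rho(x,y)$ within $\alpha\rho(x,y)+1/n$ with probability at least $2/3$. Then an $\eps$-DP algorithm maps each $X\in\cX^n$ to a data structure whose answer $Z$ to any fixed $y$ satisfies
\[\E\Big|Z-\sum_{x\in X}\rho(x,y)\Big|\le O(\alpha)\sum_{x\in X}\rho(x,y)+\tO\Big(\frac{b^3}{\alpha^{10}\eps}\Big).\]
\end{theorem}

\begin{proof}
Let $\tau\in[1/(\alpha n),1]$ be a parameter chosen below. Put $\rho_\tau=\rho+\tau$, $\ell=\ln(3/\tau)$ and $\gamma=\alpha/\ell$. Define
\[G_\mu(y)=\E_{x\sim\mu}\rho_\tau(x,y)\in[\tau,2],\qquad g(\mu,y)=\ell^{-1}\ln(G_\mu(y)/\tau)\in[0,1].\]
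An estimate of $G_\mu$ that has relative error $O(\alpha)$ with probability $1-O(\gamma)$ gives an estimate of $g$ with expected error $O(\gamma)$. We use this to bound $b_g$ and $s_g$.

Let $k=\lceil C\alpha^{-2}\ln(1/\gamma)\rceil$ for a large constant $C$. As $1/n\le\alpha\tau$, the given protocol estimates $\rho_\tau$ within a factor $1\pm\alpha$. Taking medians reduces its failure probability to $\min\{\alpha\tau/2,\gamma/k\}$, with messages of $b_1=\tO(b)$ bits. Clip its output $D$ to $[\tau,2]$. Then $\E|D-\rho_\tau|\le2\alpha\rho_\tau$ on every pair.

Fix $\mu$, let $c$ minimize $G_\mu$, and put $H(x)=2+\rho(x,c)/G_\mu(c)$. Then $2\le H\le3/\tau$ and $\E_\mu H\le3$. By the triangle inequality,
\begin{equation}\label{eq:envelope}
\rho_\tau(x,y)\le\rho(x,c)+G_\mu(c)+G_\mu(y)\le H(x)\,G_\mu(y)\qquad\text{for all }x,y.
\end{equation}

\emph{Sketch size.} We use sensitivity sampling \cite{LS}. Alice draws $x_1,\dots,x_k$ independently with probabilities proportional to $\mu(x)H(x)$, and sets $w_i=\E_\mu H/H(x_i)$. By \eqref{eq:envelope}, each $w_i\rho_\tau(x_i,y)$ lies in $[0,3G_\mu(y)]$, and its mean is $G_\mu(y)$. She sends the sketches of the $x_i$ and the weights rounded to powers of $1+\alpha$. Each weight takes $O(\log(\ell/\alpha))$ bits. By Hoeffding's inequality and a union bound over the $k$ sketches, Bob's weighted average has relative error $O(\alpha)$ with probability $1-O(\gamma)$. So $b_g(O(\gamma))=\tO(b/\alpha^2)$.

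\emph{Sample size.} Let $a_y$ be the least number of the form $2^i\tau$ that is at least $G_\mu(y)$. It takes $O(\ell)$ values as $y$ varies. For each such value $a$, put $\phi_{\omega,a}(x)=\min\{D(\omega,x)/a,\,H(x)\}$. If $\omega$ is the sketch of $y$, then by symmetry of $\rho$ and \eqref{eq:envelope},
\[\E_\omega\big|\phi_{\omega,a_y}(x)-\rho_\tau(x,y)/a_y\big|\le2\alpha H(x).\]
Consequently, for $T\sim\mu^s$,
\[\max_y\frac{|G_{\mu_T}(y)-G_\mu(y)|}{a_y}\le2\alpha\langle\mu_T+\mu,H\rangle+\E_r\max_{m,a}\big|\langle\mu_T-\mu,\phi_{(r,m),a}\rangle\big|.\]
The first term has expectation at most $12\alpha$. For each $r$, the second involves $O(2^{b_1}\ell)$ functions bounded by $H$, and $\E_\mu H^2\le9/\tau$. By symmetrization and Massart's lemma, its expectation is $O(\sqrt{(b_1+\log\ell)/(\tau s)})$. This is at most $\alpha$ for some $s=\tO(b/(\alpha^2\tau))$. As $a_y\le2G_\mu(y)$, the function $G_{\mu_T}$ then has relative error $O(\alpha)$ on all queries at once, with probability at least $3/4$. The pointwise median of $O(\log(1/\gamma))$ independent copies raises this probability to $1-\gamma$. So $s_g(O(\gamma))=\tO(b/(\alpha^2\tau))$.

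\emph{The data structure.} Theorem~\ref{thm:general} gives $N_g(O(\gamma))\le A/\tau$ for some $A=\tO(b^3/\alpha^{10})$. Since $\tau\ge1/n$, we may take $A\ge1/\alpha$ independent of $\tau$. Let $J=\Theta(\log n)$ and set $\tau=2JA/(\eps n)$. If $\tau>1$, then answering $0$ has error at most $n\le2JA/\eps$.

Otherwise, use Lemma~\ref{lem:resample} to build $J$ independent $(\eps/J)$-DP data structures for $g(\mu_X,\cdot)$. Together they are $\eps$-DP. With probability at least $1-1/n$, their median answer $\hat g$ is within $O(\gamma)$ of $g(\mu_X,y)$. Return $Z=n\tau(e^{\ell\hat g}-1)\in[0,3n]$. Its expected error is at most $O(\alpha)\big(\sum_{x\in X}\rho(x,y)+n\tau\big)+3$, and $n\tau=2JA/\eps$.
\end{proof}

\section{Conclusion}

For kernels and distances, private release and one-way sketching have the same complexity up to a square, and the square is sometimes necessary. For other similarities, the only additional cost is that of learning without privacy.

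Three questions remain open. In terms of $b$ and $s$ alone, our upper bound is $\tO(b^2s)$, while the hardest instance we know needs $\Omega(bs)$. We do not know the optimal dependence on $\alpha$. Finally, it would be useful to know for which sketches the canonical code can be computed and sampled in polynomial time.

\end{document}
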